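# An Online Johnson–Lindenstrauss Lemma with No Dependence on the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean dimension reduction in the online model that Boutsidis, Garber, Karnin and Liberty introduced for PCA. Vectors $x_1,\dots,x_n$ arrive one at a time. Each must receive its final image $y_t\in\mathbb R^\ell$ before the next is chosen, by an adversary who sees all earlier images. Random projections fail in this model.

We give a deterministic algorithm that preserves every pairwise distance up to a factor $1\pm\varepsilon$ with
$$\ell=\exp\big(O(\varepsilon^{-1/2}\log^2(\varepsilon^{-1}\log n))\big).$$
For fixed $\varepsilon$ this is $(\log n)^{O(\log\log n)}$. Nothing is assumed about the input. In particular, $\ell$ does not depend on the ambient dimension or on the ratio of the largest distance to the smallest.

## 1 Introduction

The Johnson–Lindenstrauss lemma [1] is the basic tool for reducing dimension while keeping geometry. Given $x_1,\dots,x_n\in\mathbb R^d$, it provides $y_1,\dots,y_n\in\mathbb R^\ell$, with $\ell=O(\varepsilon^{-2}\log n)$, such that
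$$(1-\varepsilon)\|x_s-x_t\|\le\|y_s-y_t\|\le(1+\varepsilon)\|x_s-x_t\|\qquad\text{for all }s,t.\tag{1}$$
The map is a random linear projection. It can be applied point by point, provided the points do not depend on it.

### 1.1 Online dimension reduction

Boutsidis, Garber, Karnin and Liberty [2] require $y_t$ to be output before $x_{t+1}$ is revealed. Their aim is to feed the $y_t$ to online algorithms for problems such as clustering, facility location and $k$-server, on inputs that may be adversarial. Guarantee (1) preserves any cost that is a sum of distances, or of squared distances, between input points. We ask whether it can be achieved deterministically in their model.

Gram–Schmidt achieves it with $\ell=n$. Any substantial improvement faces two difficulties. The adversary learns which directions have been compressed. It can also use about $n$ different scales, for example by repeatedly bisecting the most distorted segment. A bound proportional to the logarithm of the aspect ratio is therefore vacuous in the worst case.

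#### 1.1.1 Online PCA

The algorithms of [2] and their successors [3, 4, 5] bound an aggregate reconstruction error. They say nothing about an individual pair of points. The relative-error bounds of [4, 5] also depend on a condition number.

#### 1.1.2 Random projections

Linear sketches can be broken by adaptive queries even when only norm estimates are revealed [6, 7]. In our model, even a map that is approximately linear in hindsight fails. The adversary presents $0$, then $2\ell$ basis vectors, whose images form a matrix $Y$, and then $\ell$ orthonormal vectors $v_j\in\ker Y$. Suppose $0$ is mapped to $0$ and some matrix $A$ has $\|y_t-Ax_t\|\le1/5$ for all $t$. Then $\sum_j\|Av_j\|^2\le\|A-Y\|_F^2\le2\ell/25$, so some $v_j$ has an image shorter than $1/2$.

#### 1.1.3 Online embeddings and extensions

Indyk, Magen, Sidiropoulos and Zouzias [8] embed general metrics online against an oblivious adversary, mostly with bounds that involve the aspect ratio. Newman and Rabinovich [9] seek deterministic bounds free of it. They show that general metrics need distortion $\Omega(\sqrt n)$ in Hilbert space.

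Terminal embeddings [10, 11] preserve the distances from any new point to a fixed set, but not those between new points. Closest to our technique are the outer extensions of Mahabadi, Makarychev, Makarychev and Razenshteyn [10]. These extend an embedding once, to all points, with extra dimensions and a factor $3$ in distortion. On the line, a logarithmic spiral gives them a nearly isometric extension.

### 1.2 Our contributions

Our main result, Theorem 2, achieves (1) online in the dimension stated in the abstract. We know of no published algorithm with constant distortion and $\ell=o(n)$ in this model. By composition, every deterministic online embedding of $n$-point metrics into Hilbert space can be realized in our dimension, at the cost of a factor $1+O(\varepsilon)$ in distortion.

The proof has three ingredients.

I) A binary tree of nonlinear splitting maps cuts each vector into low-dimensional codes. The error of a split is charged to a part of the vector that is not passed further down the tree.

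II) A gate leaves few codes in any window of scales. A Hardy-type inequality bounds its total error over all scales.

III) Codes from unboundedly many scales must share $\ell$ coordinates. We represent each finished block of the stream by a smooth map of few parameters, and rotate all much smaller later codes into its normal space.

The tree is the logarithmic method of Bentley and Saxe [12]. Rotating slowly across magnitudes goes back to Kalton and Peck [13] and appears in [10]. Our averaging weights are of the kind used in Lipschitz extension [14].

The result concerns dimension only. The algorithm stores the past, and we claim no bound on its running time. We do not settle whether $O_\varepsilon(\log n)$ dimensions suffice.

## 2 Online embedding algorithm

Assume $n=2^H\ge2$ and $0<\varepsilon<1/2$. The letter $C$ denotes absolute constants. For a small absolute constant $c_0>0$, put
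$$\theta=c_0\sqrt\varepsilon,\quad q=\lceil H/\theta^2\rceil,\quad\eta=q^{-2},\quad k=\lceil q^{C\log q/\theta}\rceil,\quad T=n^q .$$
If $k>n$, Gram–Schmidt suffices, so assume $k\le n$. Gram–Schmidt also lets us take the inputs in $E=\mathbb R^n$.

We write $A\lesssim B$ for $A\le n^{O(1)}B$. When two inputs are compared, primes mark the second, and $\Delta f=f-f'$.

For a set $Z$ of at most $2n+1$ points, define
$$\rho_Z(x)=\Big(\sum_{z\in Z}\|x-z\|^{-q}\Big)^{-1/q}.$$
This function is $1$-Lipschitz and lies between $\operatorname{dist}(x,Z)/2$ and $\operatorname{dist}(x,Z)$. Off $Z$, its second derivative is at most $Cq/\rho_Z$.

For $\lambda\in\mathbb R^Z$ with sum zero, let $\|\lambda\|_*$ be the minimum of $\sum|f_{z\tilde z}|\,\|z-\tilde z\|$ over representations $\lambda=\sum f_{z\tilde z}(1_z-1_{\tilde z})$. The following lemma is proved in Appendix A.

**Lemma 1 (Splitter).** *Let $Z=-Z$ be a set of at most $2n+1$ points, including $0$, in a Euclidean space $V$. There is an odd map $S=(S_1,S_2,S_3):V\to V^3$ with these properties.*

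*(a) $S(z)=(z,0,0)$ for $z\in Z$, and $S(x)=(0,0,x)$ for $x\perp Z$.*

*(b) $\big|\|\Delta S\|^2-\|\Delta x\|^2\big|\le C\theta^2\|\Delta S_2\|^2+C\eta\|\Delta x\|^2$.*

*(c) Each of $S_1$, $S_2$ and $x-S_3$ has the form $\sum_z\lambda_z(x)z$, where $\sum_z\lambda_z$ is constant and $\|\Delta\lambda\|_*\le k^{1/8}\|\Delta x\|$. For $S_1$ we have $\lambda(z)=1_z$ on $Z$.*

*(d) Off $Z$, each $\lambda$ is $C^2$, with second derivative at most $T/\operatorname{dist}(x,Z)$ in the norm $\|\cdot\|_*$.*

**The tree.** The nodes are the dyadic intervals of time, and leaves have height $0$. An internal node $I$ has an earlier child $L$ and a later child $R$. Every $t\in I$ has an input $z_t^I\in E$, defined below. Let $Z_I=\{0\}\cup\{\pm z_t^I:t\in I\}$.

When $I$ ends, choose a linear map $\Phi_I:E\to\mathbb R^k$ such that
$$\Big|\big\|\Phi_I\textstyle\sum\lambda_zz\big\|^2-\big\|\sum\lambda_zz\big\|^2\Big|\le\eta k^{-1/4}\|\lambda\|_*^2\tag{2}$$
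for all zero-sum $\lambda$ on $Z_I\cup Z_L\cup Z_R$, or on $Z_I$ if $I$ is a leaf. Such a map exists: the Johnson–Lindenstrauss lemma preserves all inner products of normalized differences up to $C\sqrt{H/k}$. Here and below, choices are made by a fixed rule.

The *encoder* $\mathrm{Enc}_I(z,\zeta)$ applies the splitter of $Z_I\times\{0\}$ to $(z,\zeta)\in E\times\mathbb R$. It returns $c=(\Phi_IS_1,\Phi_IS_2)\in\mathbb R^{2k}$ and the $E$-component of $S_3$.

For internal $I$, let $\mathcal C_I=\{(\Phi_Iz,0,0):z\in Z_I\}\subset\mathbb R^k\times\mathbb R^k\times\mathbb R$. The *decoder* $\mathrm{Dec}_I(g,\zeta)$ applies the splitter of $\mathcal C_I$ to $(g,\zeta)$. It returns $\sum\lambda_zz\in E$, where $\lambda$ is the coefficient vector of $S_1$. It also returns $f=(S_2,S_3)$ with the $\zeta$-coordinate removed.

For a leaf, let $\mathcal C_I=\{0\}$. For every node, put $s_I=\rho_{\mathcal C_I}$.

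The inputs are $z_t^{\rm root}=x_t$ and $z_t^L=z_t^I$ for $t\in L$. For $t\in R$, the input $z_t^R$ is the second output of $\mathrm{Enc}_L(z_t^I,0)$.

**The gate.** Fix a smooth nonincreasing $\alpha:[0,1]\to[0,\pi/2]$ with $\alpha=\pi/2$ on $[0,1/k]$ and $\alpha(1)=0$. Put $\psi=\alpha+\sqrt\eta$. We require that $\log\psi(r)$, as a function of $\log r$, have slope at most $\theta$ in absolute value and second derivative at most $C$. Our choice of $k$ permits this.

**Algorithm 1** The code $U_I(p)$ of a parameter $p=(c,\beta)\in\mathbb R^{2k}\times\mathbb R$

> **if** $I$ is a leaf, **return** $u_I=c$
> $\zeta=s_I(p)/T$; $\ a=\alpha(\|c\|/\|p\|)$, with $a=0$ if $p=0$
> $(z,f)=\mathrm{Dec}_I(c\cos a,\zeta)$
> $(c_L,z_1)=\mathrm{Enc}_L(z,\zeta)$; $\ (c_R,z_2)=\mathrm{Enc}_R(z_1,\zeta)$
> $u_I=(c\sin a,\ f,\ \Phi_Iz_2)$
> $\beta_R=\|(\beta,\zeta,u_I)\|$; compute $U_R(c_R,\beta_R)$
> $\beta_L=\|(\beta_R,U_R)\|$; compute $U_L(c_L,\beta_L)$
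> **return** $U_I=(u_I,U_R,U_L)$

A node sends each child the part of its vector that resembles the child's inputs, and keeps the rest as $u_I\in\mathbb R^{6k}$. The number $\beta$ measures the codes computed so far, and the gate stops vectors much shorter than $\beta$. The tiny coordinate $\zeta$ keeps the splitters away from their singular points.

Section 4 packs $U_I$ into a vector $Y_I\in\mathbb R^\ell$. The output at time $t$ is
$$y_t=Y_{\rm root}(\Phi_{\rm root}x_t,0,0).\tag{3}$$

**Theorem 2.** *For every sequence $x_1,\dots,x_n$ in a Hilbert space, the vector $y_t$ depends only on $n$, $\varepsilon$ and $x_1,\dots,x_t$. The outputs satisfy (1), and*
$$\ell=k^{O(1)}=\exp\big(O(\varepsilon^{-1/2}\log^2(\varepsilon^{-1}\log n))\big).$$

Lemma 6 shows that $U_I$ is nearly isometric. Lemma 7 shows that it is smooth and has few large codes. Lemma 9 uses both to transfer near isometry to $Y_I$. Observation 10 shows that (3) does not involve the future.

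## 3 Proofs of main lemmas

Compare two runs of Algorithm 1 at $I$. Write $p_J=(c_J,\beta_J)$ for the parameter that reaches a node $J$. For internal $J$ with children $L,R$, set
$$e_J=\|\Delta c_L\|^2+\|\Delta c_R\|^2+\|\Delta u_J\|^2-\|\Delta c_J\|^2,\qquad g_J=\|c_J\|\|c_J'\|(\Delta a_J)^2 .$$

**Observation 3.** We have
$$|e_J|\le C\theta^2\big(\|\Delta u_J\|^2+\|\Delta u_L\|^2+\|\Delta u_R\|^2\big)+C\eta\big(\|\Delta c_J\|^2+(\Delta\zeta_J)^2\big)+Cg_J .$$

Indeed, the gate changes the squared distance by $2\langle c,c'\rangle(1-\cos\Delta a)$, which is at most $g_J$ in absolute value. Apply Lemma 1(b) to the three splitters. Every use of a map $\Phi$ is covered by Lemma 1(c) and (2), including the last one, since $z_2=z-(z-z_1)-(z_1-z_2)$.

It remains to bound the terms $\|\Delta S_2\|^2$. The decoder's $S_2$ is part of $u_J$. An encoder's $S_2$ becomes the second half $v$ of a child's vector $c$. This half is orthogonal to the child's set $\mathcal C$. The child's code therefore contains both $v\cos a$ and $v\sin a$, or $v$ itself at a leaf. Finally,
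$$\|v\|^2+\|v'\|^2-2\langle v,v'\rangle\cos\Delta a\ge\tfrac12\|\Delta v\|^2 .$$

Let $\mathcal E=\sum_J|e_J|$. Telescoping gives
$$\big|\|\Delta U_I\|^2-\|\Delta c\|^2\big|\le\mathcal E,\qquad\sum_{J\text{ of height }h}\|\Delta c_J\|^2\le\|\Delta c\|^2+\mathcal E\quad\text{for each }h.\tag{4}$$

**Lemma 4.** *$\|c\|/2\le\|U_I(c,\beta)\|\le2\|c\|$.*

*Proof.* At each node, compare $c_J$ with $c_J'=0$, using the same $\zeta_J$ for both. By Lemma 1(a), all primed outputs vanish. Observation 3 and (4) give
$$\mathcal E\le C\theta^2\|U_I\|^2+C\eta H(\|c\|^2+\mathcal E).$$
Since $\eta H\le\theta^2$, we get $\mathcal E\le C\theta^2\|c\|^2$. □

**Lemma 5.** *$\sum_Jg_J\le C\theta^2\big(\|\Delta U_I\|^2+(\Delta\beta)^2\big)+C\eta\sum_J\|\Delta c_J\|^2+Cn\sum_J(\Delta\zeta_J)^2$.*

*Proof.* List $\beta$ and then the codes, in order of computation. Let $b_J$ be the norm of the part of this list preceding $u_J$. Put $\gamma_J=\|c_J\|$, $m_J=\|p_J\|$ and $\omega_J=\gamma_J\psi(\gamma_J/m_J)$. Then
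$$m_J^2=\gamma_J^2+b_J^2+\sum_{A\text{ a proper ancestor of }J}\zeta_A^2 .$$
Since $r\psi(r)$ is increasing, $\omega_J\le\sqrt\eta\,m_J$.

*A packing bound.* In each run, for every $r>0$,
$$\sum_{J:\,m_J\le r}\omega_J^2\le Cr^2.\tag{5}$$
To see this, use $\omega_J^2\le C\|c_J\sin a_J\|^2+2\eta\gamma_J^2$. The first terms sum to at most $Cr^2$, because $b_J$ for the last such node includes all the preceding codes. The same argument and Lemma 4 give $\sum\gamma_J^2\le4r^2$ at each height. Now use $\eta H\le1$.

*One node.* Drop the index $J$, assume $\gamma\gamma'>0$, and label the runs so that $m\ge m'$. Put $x=|\Delta\log\omega|$ and $y=\log(m/m')$. The slope condition gives $|\Delta\log(\gamma/m)|\le2(x+y)$. Hence, by convexity of $\sinh$,
$$g\le4\omega\omega'\sinh^2(\theta(x+y))\le C\theta^2\omega\omega'\big(\sinh^2(x/2)+\sinh^2(y/4)\big).$$
Here $4\omega\omega'\sinh^2(x/2)=(\Delta\omega)^2$. Since $a/\sin a$ is bounded and Lipschitz,
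$$(\Delta\omega)^2\le C\|\Delta u\|^2+C\eta\|\Delta c\|^2+Cg .$$
Absorbing the last term yields
$$g\le C\theta^2\Big(\|\Delta u\|^2+\eta\|\Delta c\|^2+\omega\omega'\sqrt{m/m'}\,(\Delta m/m)^2\Big).$$
Moreover,
$$\Delta m\le\|\Delta c\|+\Big(\sum_A(\Delta\zeta_A)^2\Big)^{1/2}+|\Delta(b^2)|/m .$$
The first two terms contribute within the claimed bound, because $\omega\omega'\sqrt{m/m'}\le\eta m^2$.

*Summing the third term.* For $i\in\mathbb Z$, let $P_i$ be the longest prefix of the list whose norm is at most $2^i$ in both runs. Let $v_i$ be the distance between the runs on $P_i\setminus P_{i-1}$, and put $D_i=\sum_{j\le i}2^{j+1-i}v_j$. Young's convolution inequality gives
$$\sum_iD_i^2\le16\big(\|\Delta U_I\|^2+(\Delta\beta)^2\big).$$
A node with $2^{i-1}<m\le2^i$ has $|\Delta(b^2)|\le2^iD_i$. Over these nodes, (5) gives $\sum\omega^2\le C4^i$. Splitting by the dyadic size of $m'$, it also gives $\sum\omega'^2\,2^i/m'\le C4^i$. By Cauchy–Schwarz these nodes contribute at most $C\theta^2D_i^2$. Sum over $i$. □

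**Lemma 6.** *$\big|\|\Delta U_I\|^2-\|\Delta c\|^2\big|\le C\theta^2\|\Delta p\|^2$. In particular, $U_I$ is $2$-Lipschitz.*

*Proof.* Induct on the height. The gate, the encoders and the decoder are $C$-Lipschitz, and $U_R$ is $2$-Lipschitz. So $p_L$ and $p_R$ are $C$-Lipschitz in $p$. Every $p_J$ is therefore $n^{O(1)}$-Lipschitz, and $|\Delta\zeta_J|\lesssim\|\Delta p\|/T$. Observation 3, Lemma 5 and (4) give $\mathcal E\le C\theta^2(\|\Delta p\|^2+\mathcal E)$, which proves the claim. □

**Lemma 7.** *Let $I$ have height $h$, and let $J$ range over its subtree.*

*(a) The maps $p_J$ and $u_J$ are $n^{O(1)}$-Lipschitz in $p$ and vanish at $0$. Also $\|u_I\|\le Cs_I$.*

*(b) Where $s_I>0$, we have $s_J\ge s_I/(2T)$, and $p_J,u_J$ have second derivatives at most $T^{3h}/s_I$.*

*(c) For $\Lambda\ge2$, at most $CHk^2\log\Lambda$ nodes have $\|u_J\|>\|U_I\|/\Lambda$.*

*Proof.* (a) The Lipschitz bounds follow as in Lemma 6, and zero inputs give zero outputs. If $I$ is internal and $p=(\Phi_Iz_t^I,0,0)$, then $\zeta=a=0$, and the decoder returns $(z_t^I,0)$. The encoder of the child containing $t$ leaves no remainder, so $z_2=0$. By oddness, $u_I$ vanishes on all of $\mathcal C_I$. It is $C$-Lipschitz, so $\|u_I\|\le Cs_I$. For leaves this is immediate.

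(b) Every proper descendant has $2s_J\ge\beta_J\ge\zeta_I$. The three splitters at $I$ are evaluated at distance at least $\zeta_I$ from their sets. By Lemma 1(d), the second derivatives of $u_I,c_L,c_R,\beta_R$ are $\lesssim T^2/s_I$. The chain rule, applied first to $R$ and then to $L$, bounds the rest by $n^{O(1)}(T^2+T\cdot T^{3(h-1)})/s_I$.

(c) Let $A$ be the parent of such a node $J\ne I$. Then $\|U_A\|>\|U_I\|/\Lambda$. The gate at $A$ passed a nonzero vector, so $\|c_A\|>|\beta_A|/k$. List these parents at one height in order of computation. By Lemma 4, each $\|U_A\|^2$ is at least $1/(4k^2)$ times the sum of its predecessors. The partial sums thus grow geometrically and lie between $\|U_I\|^2/\Lambda^2$ and $\|U_I\|^2$. □

## 4 Packing all scales into few coordinates

Put $\Gamma_h=T^{10(h+1)}$ and $\mu=k^{-3}$. The space $\mathbb R^\ell$ consists of $2\ell_0$ *base* coordinates, where $\ell_0=k^{O(1)}$, and $2H$ *spare groups* of $2k+1$ coordinates. There is one group for the left children and one for the right children of each height. We construct the maps $Y_I$ in the order in which the nodes end, children first.

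**Rotations.** Let $B$ be a nonroot node of height $h$. Its map $Y_B$ will use only base coordinates and groups of height below $h$. By Lemma 9 below, it is $3$-Lipschitz, with second derivative at most $\Gamma_h/s_B$.

Where $s_B(p)>0$, let $D_B(p)$ be the matrix of forward difference quotients of $Y_B$, with step $s_B(p)/(T\Gamma_h)$. Its distance from the Jacobian is $\lesssim1/T$. Define
$$O_By=(\mathrm{Id}+T^2D_BD_B^\top)^{-1/2}y_0\ \oplus\ TD_B^\top(\mathrm{Id}+T^2D_BD_B^\top)^{-1/2}y_0 .$$
Here $y_0$ is the part of $y$ outside the group of $B$, and the second summand is written into that group.

The operator $O_B$ is a contraction. On vectors that vanish on the group it is an isometry, and it fixes those orthogonal to the range of $D_B$. Furthermore,
$$\|O_B^\top D_B\|\le1/T.\tag{6}$$
As a function of $D_B$, its first two derivatives are $\lesssim T^3$ and $\lesssim T^6$. As a function of $p$, they are therefore $\lesssim T^4\Gamma_h/s_B$ and $\lesssim(T^4\Gamma_h/s_B)^2$.

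**The map $Y_I$.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $M_B=T^5\Gamma_h$.

The vector $Y_I$ is a sum with one term for each node $J$ of its subtree. This term starts as $G_J(s_J)u_J$, where $G_J(r)$ is an isometry into the base coordinates, chosen below. The operation $\mathcal M_B$ multiplies the term of $J$ by the contraction
$$\mathrm{Id}+\chi\big(M_B\|u_J\|/s_B\big)(O_B-\mathrm{Id}).\tag{7}$$
Each $s_J$, $O_J$ and $Y_J$ is evaluated at $p_J$. Set $Y_I=G_I(s_I)u_I$ for a leaf, and otherwise
$$Y_I=Y_L+\mathcal M_L\Big(Y_R+\mathcal M_R\big(G_I(s_I)u_I\big)\Big).\tag{8}$$

Say that $J$ *follows* $B$ if $\mathcal M_B$ acts on its term. Thus $I$ follows both its children, and every node in the subtree of $R$ follows $L$. A node follows at most $H+2$ others, all constructed before it.

If $J$ follows $B$, then $\|u_J\|\le\beta_B\le2s_B$. Also $\|u_J\|\le Cs_J$. So whenever a scale in a term vanishes, its code vanishes too, and we define the term to be zero.

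**Lemma 8.** *There are isometries $G_J(r)$, $r>0$, whose first two derivatives in $\log r$ are at most $C/T$, with these properties for every $B$ that $J$ follows.*

*(a) If $r/\Gamma_H\le s_B(p)\le r\Gamma_H$, then $\|(O_B(p)-\mathrm{Id})G_J(r)\|\le3\mu$.*

*(b) If $s_B(p),s_B(p')\le r\Gamma_H$, then $\|G_J(r)^\top\Delta Y_B\|\le\mu\|\Delta Y_B\|+Cr/\Gamma_H^4$.*

*Proof.* For each integer $i$, take a net $\mathcal N_{B,i}$ of $\{s_B\le e^i\Gamma_H^2\}$ with mesh $e^i/\Gamma_H^4$. It needs at most $(2n+1)(C\Gamma_H^6)^{2k+1}$ points.

For an integer $m$, consider the subspaces spanned by at most $2k+2$ values of one $Y_B$ on one net $\mathcal N_{B,i}$ with $|i-mT|\le T+1$. Since $\log\Gamma_H\le k$, there are at most $\exp(k^{O(1)})$ of them.

A random isometry $G:\mathbb R^{6k}\to\mathbb R^{\ell_0}$ satisfies $\|P_FG\|\le C\sqrt{(k+u)/\ell_0}$ with probability at least $1-e^{-u}$, for each such subspace $F$. Hence, for suitable $\ell_0=k^{O(1)}$, some $G^m$ has $\|P_FG^m\|\le\mu/2$ for all of them.

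Place $G^m$ in the first or second half of the base coordinates, according to the parity of $m$. As $\log r$ runs from $mT$ to $(m+1)T$, let
$$G_J(r)=G^m\cos\phi+G^{m+1}\sin\phi ,$$
where $\phi$ increases smoothly from $0$ to $\pi/2$ and is constant near the endpoints.

For (b), replace $p,p'$ by points of $\mathcal N_{B,\lfloor\log r\rfloor}$. For (a), do the same with the $2k+2$ points defining $D_B(p)$. The step is at least $r/\Gamma_H^2$, so $D_B$ changes by $\lesssim\Gamma_H^{-2}$ and $O_B$ changes by at most $\mu$. The modified $O_B$ moves a base vector $y$ by at most $2\|P_Fy\|$, for one of our subspaces $F$. □

Each $G^m$ faces only a bounded range of scales. This is why $\ell_0$ does not depend on the aspect ratio.

**Lemma 9.** *Let $I$ have height $h$. Where $s_I>0$, the second derivative of $Y_I$ is at most $\Gamma_h/s_I$. For all $p,p'$,*
$$\big|\|\Delta Y_I\|^2-\|\Delta U_I\|^2\big|\le Ch\eta\|\Delta U_I\|^2+\epsilon_h\|\Delta p\|^2,\qquad\epsilon_h\lesssim1/T.\tag{9}$$
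*In particular, $Y_I$ is $3$-Lipschitz.*

*Proof.* We induct along the construction.

*Smoothness.* By Lemma 7, a factor (7) has first derivative $\lesssim M_B/s_B$ and second derivative $\lesssim(M_B/s_B)(M_B/s_B+T^{3h}/s_I)$. It is constant unless $\|u_J\|\le2s_B/M_B$. The same derivative bounds hold for $G_J(s_J)$ with $1/s_J$ in place of $M_B/s_B$, and $\|u_J\|\le Cs_J$.

All factors are contractions, and all scales are at least $s_I/(2T)$. The product rule therefore bounds the second derivative of $Y_I$ by $n^{O(1)}T^6\Gamma_{h-1}/s_I\le\Gamma_h/s_I$.

*Slowly varying data.* Let $\delta=\|\Delta p\|$, and suppose $\|u_J\|\ge\|u_J'\|$. Evaluate the term of $J$ at $u_J'$, but replace its primed scales and rotations by the unprimed ones. This changes it by $\lesssim\delta/T$, for three reasons.

- The change from $G_J$ is at most $C\min(s_J,s_J')|\Delta\log s_J|/T\le C|\Delta s_J|/T$.
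- The function $s\mapsto\|v\|\chi(M_B\|v\|/s)$ is $C/M_B$-Lipschitz.
- A rotation acts only on vectors of norm at most $2s_B/M_B$, and $\|\Delta O_B\|\lesssim T^4\Gamma_{h(B)}\delta/s_B$, where $h(B)$ is the height of $B$.

In particular, $\|\Delta(G_I(s_I)u_I)\|$ is within $n^{O(1)}\delta/T$ of $\|\Delta u_I\|$. This settles the leaves.

*One merge.* Let $B$ be a child of $I$. Let $w=\sum w_J$ be the argument of $\mathcal M_B$ in (8), and let $\chi_J$ be the cutoffs in (7). Then
$$\hat w:=\mathcal M_Bw=w^c+O_Bw^f,\qquad w^c=\sum(1-\chi_J)w_J,\qquad w^f=\sum\chi_Jw_J .$$
Put $s=\max(s_B,s_B')$, and let $O$ be the rotation at an endpoint attaining $s$. If $s=0$, then $w=w'=0$, so assume $s>0$. At both endpoints, $\|w^f\|\lesssim s/M_B$.

Call a vector *small* if its norm is at most $C\eta\|\Delta U_I\|+n^{O(1)}\delta/T$. We first describe $\Delta w^c$ up to a small vector.

Let $\mathcal J$ consist of the nodes following $B$ with
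$$\max(\|u_J\|,\|u_J'\|)\ge(s+\delta)/(TM_B).$$
If another node has $\chi_J<1$ at an endpoint, then $s\le C\delta$, so it contributes $\lesssim\delta/T$. Since $\beta_L\ge\|U_R\|$, Lemma 7(c) gives $|\mathcal J|\le k^2q^{O(1)}$.

Fix $J\in\mathcal J$, and work at the endpoint where its code is longer. Put $r_J=s_J$ there. We have $\|u_J\|\lesssim r_J\lesssim Ts$, and every $B'$ occurring in a factor of $w_J$ has $\|u_J\|\lesssim s_{B'}\lesssim s$. The upper bounds hold because $s_I\le T\beta_B$, and because all parameters in the subtree of $R$ have norm $\lesssim\|p_R\|\le3\beta_L$.

Lemma 8(a) therefore applies to $G_J(r_J)$, with $O$ and with every rotation in $w_J$. Freeze the scales and rotations at this endpoint. The product $\Omega$ of the factors in $w_J$ is then a function of $\|u_J\|$ alone. Telescoping this product of contractions gives
$$\|(\Omega-\mathrm{Id})G_J(r_J)\|\le CH\mu .$$
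Likewise, the derivative of $\Omega G_J(r_J)$ in $\log\|u_J\|$ is at most $CH^2\mu$. Since $H^2\mu\sqrt{|\mathcal J|}\le\eta$, summing over $\mathcal J$ yields
$$\Delta w^c=\sum_{J\in\mathcal J}G_J(r_J)v_J+\text{small},\qquad\|v_J\|\le C\|\Delta u_J\|.\tag{10}$$

By Lemma 8(a), $(O-\mathrm{Id})\Delta w^c$ is small. Replacing the rotation at the other endpoint by $O$ costs $\lesssim\delta/T$. Thus
$$\Delta\hat w=O\Delta w+\text{small},\qquad\|O\Delta w\|=\|\Delta w\|,$$
where the equality holds because $w$ does not use the group of $B$.

It remains to bound $\langle\Delta Y_B,\Delta\hat w\rangle$. There are two cases.

- If $\delta\le s/(T\Gamma_{h-1})$, then $\Delta Y_B$ is within $n^{O(1)}\delta/T$ of $D_B\Delta p_B$. By (6), $|\langle\Delta Y_B,O\Delta w\rangle|\lesssim\delta^2/T$.
- If $\delta>s/(T\Gamma_{h-1})$, then $w^f$ is small at both endpoints, so $\Delta\hat w=\Delta w^c+\text{small}$. Apply Lemma 8(b) to (10). Its additive term is $Cr_J/\Gamma_H^4\lesssim\delta/T$.

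In both cases,
$$\Big|\|\Delta Y_B+\Delta\hat w\|^2-\|\Delta Y_B\|^2-\|\Delta w\|^2\Big|\le C\eta\big(\|\Delta U_I\|^2+\|\Delta Y_B\|^2+\|\Delta w\|^2\big)+n^{O(1)}\delta^2/T .$$
Apply this to $B=R$ and then to $B=L$. We obtain (9) with $\epsilon_h\le C\epsilon_{h-1}+n^{O(1)}/T$, where the exponent does not depend on $h$. Since $C^H=n^{O(1)}$, the lemma follows. □

**Observation 10.** The output (3) is determined at time $t$.

First, $z_t^J$ involves only $x_t$ and the encoders of nodes that end before $t$. Hence $Z_J$, $\Phi_J$, $G_J$ and $Y_J$ are determined when $J$ ends.

Now follow the path from the root to the leaf $t$. As in Lemma 7(a), every internal node $I$ on it receives $(\Phi_Iz_t^I,0,0)$, has $u_I=0$ and $\zeta_I=0$, and decodes exactly $z_t^I$. The unknown map $\Phi_I$ cancels. If $t\in L$, all codes in the subtree of $R$ vanish, and $\beta_L=0$. If $t\in R$, then $\beta_R=0$, and $p_L$ is determined by $\mathrm{Enc}_L(z_t^I,0)$ and $\|U_R\|$.

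Thus nonzero codes occur only at the leaf $t$ and at nodes that end before $t$. They follow only nodes that end before $t$. Working up from the leaf determines all these codes and all their factors.

*Proof of Theorem 2.* Observation 10 shows that the algorithm is online. By (2), Lemma 6 and Lemma 9,
$$\|y_s-y_t\|^2=(1\pm C\theta^2)\|x_s-x_t\|^2 .$$
This gives (1) when $c_0$ is small. The dimension is $2\ell_0+2H(2k+1)=k^{O(1)}$. □

## References

[1] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[2] C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.

[3] Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

[4] A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.

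[5] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

[6] M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

[7] E. Cohen and U. Stemmer. No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

[8] P. Indyk, A. Magen, A. Sidiropoulos and A. Zouzias. Online embeddings. *APPROX-RANDOM*, 2010.

[9] I. Newman and Y. Rabinovich. Online embedding of metrics. *SWAT*, 2020; arXiv:2303.15945.

[10] S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

[11] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.

[12] J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *J. Algorithms* 1, 1980.

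[13] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.

[14] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.

## A Construction of the splitter

We cut $x$ into layers by regressing it on differences of points of $Z$, at finer and finer thresholds. Increments of nonadjacent layers will be almost orthogonal. We then turn the layers slowly from the first output, through the second, to the third.

### A.1 Notation

If $Z=\{0\}$, take $S(x)=(0,0,x)$. Otherwise let $Q=q^{C_0}$ for a large constant $C_0$, and put $m=\lceil\log Q/\theta\rceil$ and $K=2m$. The constants in Section 2 can be chosen so that $K\log Q\le q$ and $Q^{2K}\le k^{1/8}$. The symbol $\nu$ denotes any quantity of norm at most $q^{O(1)}Q^{-1/2}$, with an exponent independent of $C_0$.

For $x\notin Z$, put
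$$\rho=\rho_Z(x),\qquad\pi_z=(\rho/\|x-z\|)^q,\qquad\bar x=\sum\pi_zz,\qquad u=x-\bar x .$$
Then $\sum\pi_z=1$ and $|d\log\pi_z|\le2q\|dx\|/\rho$. Also
$$\sum\pi_z\|x-z\|^2=\rho^2\sum\pi_z^{1-2/q}\le4\rho^2 ,$$
so $\|u\|\le2\rho$.

Index by $a$ the $N$ ordered pairs $(z,\tilde z)$ of distinct points of $Z$. We also write $a$ for the unit vector along $z-\tilde z$. Start with the weights $w_a^0=\pi_z\pi_{\tilde z}$.

For a parameter $\kappa\in[\rho/2,q^3\rho]$, put $\tau_j=\kappa Q^{-j}$. For $j=1,\dots,K$, define $r_j$ by
$$r_j+\sum_af_aa=u,\qquad f_a=Qw_a^{j-1}c_a+\frac{\tau_j}N\sinh\frac{c_a}{\tau_j},\qquad c_a=\langle a,r_j\rangle,\tag{11}$$
and set
$$w_a^j=Qw_a^{j-1}+\frac1N\cosh\frac{c_a}{\tau_j}.$$
Equation (11) is the optimality condition of a smooth, strongly convex problem. It therefore has a unique solution, which depends smoothly on $(x,\kappa)$.

Let $A_j\xi=\sum_a\sqrt{w_a^j}\,\xi_aa$. For $1\le j\le K$, let $R_j=(\mathrm{Id}+A_jA_j^\top)^{-1}$. With the conventions $r_0=x$, $r_{K+1}=0$, $R_0=\mathrm{Id}$ and $R_{K+1}=0$, put
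$$\ell_j=r_j-r_{j+1},\qquad\Pi_j=R_j-R_{j+1}\qquad(0\le j\le K).$$
The layers $\ell_j$ sum to $x$. The operators $\Pi_j$ are positive semidefinite and sum to $\mathrm{Id}$.

Let $h_0=(1,0,0)$ and $h_K=(0,0,1)$. For $0<j<K$, let
$$h_j=\big([\tanh\theta(m-j)]_+,\ \operatorname{sech}\theta(j-m),\ [\tanh\theta(j-m)]_+\big).$$
Write $b_j$ for the middle coordinate of $h_j$. A direct computation gives
$$\|h_{j+1}-h_j\|^2=2(\cosh\theta-1)b_jb_{j+1},\tag{12}$$
apart from errors $O(Q^{-2})$ at the two end steps. Define
$$S=\sum_j\ell_j\otimes h_j .$$
We fix $\kappa$ as a function of $x$ in Section A.3.

### A.2 Values and derivatives

**Lemma 11.** *For $1\le j\le K$ we have $\|r_j\|\le2\rho$, $\max_a|\langle a,r_j\rangle|\le Cq\tau_j$ and $\sum_aw_a^j\le CQ^{2j}$. For $1\le i<j\le K$, each of*
$$A_i^\top r_j/\rho,\quad R_j(\mathrm{Id}-R_i),\quad R_j(u-r_i)/\rho,\quad(\mathrm{Id}-R_i)r_j/\rho,\quad\langle u-r_i,r_j\rangle/\rho^2$$
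*is $\nu$.*

*Proof.* Take the inner product of (11) with $r_j$. Since $f_ac_a\ge0$, we get $\|r_j\|\le2\rho$ and $\sum f_ac_a\le\rho^2$. Hence the numbers $t_a=c_a/\tau_j$ satisfy $\sum t_a\sinh t_a\le4NQ^{2j}$. This bounds $|t_a|$. With $\cosh t\le1+t\sinh t$, it also bounds $\sum w_a^j$.

The same inequality $\sum f_ac_a\le\rho^2$ gives $\|A_i^\top r_j\|\le\rho Q^{-1/2}$. Since $|f_a|\le w_a^j|c_a|$, we have $u-r_j=A_j\xi$ with $\|\xi\|\le\rho$. Finally, $w^i\le w^j/Q$ gives $\|R_jA_i\|\le Q^{-1/2}$. The remaining claims follow from these facts and $\mathrm{Id}-R_i=A_iA_i^\top R_i=R_iA_iA_i^\top$. □

**Lemma 12.** *Vary $(x,\kappa)$, put $\sigma=d\kappa/\kappa$ and $v=dx-\sigma u$, and assume $\|dx\|+\rho|\sigma|\le1$. For $1\le j\le K$,*
$$dr_j=R_jv+\sigma r_j+\nu,\qquad\|A_j^\top(dr_j-\sigma r_j)\|\le C,\qquad\tau_j\|d\sqrt{w^j}\|\le q^5 .$$
*Moreover, $d(x-r_j)=A_j\xi$ with $\|\xi\|\le C$. The coefficient vector $\lambda^j$ of $x-r_j=\bar x+\sum f_aa$ satisfies $\|d\lambda^j\|_*\le CQ^j$.*

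*Proof.* We have
$$d\pi=\sum_{z,\tilde z}\pi_z\pi_{\tilde z}(d\log\pi_z)(1_z-1_{\tilde z}).$$
Thus $d\bar x=A_0\xi^0$ with $\|\xi^0\|\le Cq$. Also $\tau_0\|d\sqrt{w^0}\|\le2q^4$.

Put $\dot r=dr_j-\sigma r_j$. Differentiate (11) and subtract $\sigma$ times (11). This gives
$$(\mathrm{Id}+A_jA_j^\top)\dot r=v-d\bar x-Q\sum_a(dw_a^{j-1})c_aa=v-A_j\xi^j ,$$
where, by Lemma 11 and induction,
$$\|\xi^j\|\le CqQ^{-1/2}\big(1+\tau_{j-1}\|d\sqrt{w^{j-1}}\|\big)=\nu .$$
The first two claims follow. For the third,
$$\tau_j\|d\sqrt{w^j}\|\le Q^{-1/2}\tau_{j-1}\|d\sqrt{w^{j-1}}\|+\tfrac12\|A_j^\top\dot r\|\le C .$$

Finally,
$$df_a=\sigma f_a+w_a^j\langle a,\dot r\rangle+Q(dw_a^{j-1})c_a .$$
Together with the formula for $d\pi$, this expresses $d\lambda^j$ as a flow whose cost on the pair $a$ is $\sqrt{w_a^j}|\xi_a|$, with $\|\xi\|\le C$. Cauchy–Schwarz finishes the proof. □

Let $W=\sum b_j\Pi_j$. We claim that
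$$\sum b_j^2\|\Pi_jv\|^2\le\|Wv\|^2+\nu\|v\|^2,\qquad\sum b_j^2\|\ell_j\|^2\le\|S_2\|^2+\nu\rho^2.\tag{13}$$
Expand the squares on the right. By Lemma 11, the nonadjacent cross terms are negligible. Up to the same errors, the adjacent ones are positive multiples of $\langle(\mathrm{Id}-R_j)v,R_jv\rangle$ and $\langle u-r_j,r_j\rangle$, which are nonnegative.

### A.3 Choosing the scale

Moving the thresholds stretches distances. We choose $\kappa$ so that this stretch can be charged to $S_2$.

**Lemma 13.** *The equation $\kappa^2=\rho^2+\|S_2\|^2/\eta$ has a unique solution $\kappa(x)\in(\rho/2,q^3\rho)$. It is smooth, and*
$$\rho|\sigma|\le q^{O(1)}\|dx\|,\qquad|\sigma|\,\|S_2\|\le\|dS_2\|+\sqrt\eta\,\|dx\| .$$

*Proof.* Let $\Psi=(\rho^2+\|S_2\|^2/\eta)/\kappa^2$. It exceeds $1$ at $\kappa=\rho/2$. It is below $1$ at $\kappa=q^3\rho$, because $\|S_2\|\le4K\rho$. For the normalized variations of Lemma 12,
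$$dS_2=Wv+\sigma S_2+\nu.\tag{14}$$

Put $\tilde\ell_0=u-r_1$, and $\tilde\ell_i=\ell_i$ for $i\ge1$. Then
$$S_2-Wu=\sum_{i,j}(b_i-b_j)\Pi_j\tilde\ell_i .$$
The terms with $|i-j|\ge2$ are $\nu\rho$, by Lemma 11. For $|i-j|=1$ we have $|b_i-b_j|\le2\theta b_i+\nu$. Since $\sum\Pi_j^2\preceq\mathrm{Id}$, inequality (13) gives
$$\|S_2-Wu\|^2\le C\theta^2\|S_2\|^2+\nu\rho^2 .$$
Hence $\langle S_2,Wu\rangle\ge-|\nu|\rho^2$. By (14),
$$\kappa\,\partial_\kappa\Psi=\frac{-2\rho^2-2\langle S_2,Wu\rangle/\eta+\nu\rho^2}{\kappa^2}\le-q^{-6}.$$
Also $\|\partial_x\Psi\|\le q^{O(1)}/\rho$. The implicit function theorem gives every claim but the last. That one follows from $\kappa\,d\kappa=\rho\,d\rho+\langle S_2,dS_2\rangle/\eta$. □

From now on $\kappa=\kappa(x)$. The estimates of Lemma 12 then hold for $\|dx\|\le1$, with extra factors $q^{O(1)}$.

### A.4 Proof of Lemma 1

*Parts (a) and (c).* As $x\to z\in Z$, we have $r_j\to0$ and $\lambda^j\to1_z$ for $1\le j\le K$. So $S$ extends continuously, with $S(z)=(z,0,0)$.

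Summation by parts writes $S_1$, $S_2$ and $x-S_3$ as fixed combinations of the vectors $x-r_j$. The absolute values of the coefficients sum to at most $2$, and for $S_1$ the combination is convex. Part (c) follows from Lemma 12.

The construction commutes with every linear isometry that preserves $Z$. Applying this to $-\mathrm{Id}$ shows that $S$ is odd. Applying it to the reflection that negates $\operatorname{span}Z$ completes (a).

*Part (d).* Rescale so that $\rho=1$ at the point considered. The second derivative of $\pi_z$ is at most $Cq^2\pi_z$. This bounds the second derivatives of $\pi$ in $\|\cdot\|_*$, and of $w^0$ in the sum norm, by $Cq^2$.

The quantities $w^j$, $f$, $r_j$ and $1/\tau_j$, and their first derivatives in $(x,\kappa)$, are at most $Q^{O(K)}$. Here $w^j$ and $f$ are measured in the sum norm. Differentiate (11) twice. The result is linear in the second derivatives, and the operator acting on $d^2r_j$ is $\mathrm{Id}+A_jA_j^\top\succeq\mathrm{Id}$. Thus second derivatives grow by a factor at most $Q^{O(K)}$ per layer.

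Substituting $\kappa(x)$, for which $|\partial_\kappa\Psi|\ge q^{-O(1)}$, leaves a bound $Q^{O(K^2)}\le n^{O(K)}\le T/2$.

*Part (b).* Let $\delta=\|\Delta x\|$. We first show that
$$\langle\Delta(x-r_i),\Delta r_j\rangle=\nu\delta^2\qquad(1\le i<j\le K).\tag{15}$$

If $\delta>\rho(x)/2$, then $\rho\le3\delta$ at both points. The left side of (15) is at most
$$\|\Delta\lambda^i\|_*\max_a|\langle a,\Delta r_j\rangle|\le q^{O(1)}Q^{i-j}\delta^2 .$$

Otherwise $\rho$ varies by a factor at most $3$ along the segment. Parametrize the segment by $t\in[0,1]$, from $x'$ to $x$. The derivative of $x-r_i$ is $A_i(t)\xi(t)$, with $\|\xi(t)\|\le q^{O(1)}\delta$. It suffices to bound
$$A_i(t)^\top\Delta r_j=\Delta(A_i^\top r_j)+(A_i(t)-A_i(1))^\top r_j(1)-(A_i(t)-A_i(0))^\top r_j(0).$$
Along the segment, $\sqrt{w^i}$ moves with speed at most $q^{O(1)}Q^i\delta/\rho$, while $|\langle a,r_j\rangle|\le q^{O(1)}Q^{-j}\rho$. So the last two terms are $\nu\delta$, and so is $(dA_i)^\top r_j$. By Lemmas 11 and 12,
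$$A_i^\top dr_j=A_i^\top(dr_j-\sigma r_j)+\sigma A_i^\top r_j=\nu\delta .$$
Hence the first term is $\nu\delta$ as well. This proves (15).

It follows that $\langle\Delta\ell_i,\Delta\ell_j\rangle=\nu\delta^2$ whenever $|i-j|\ge2$. Also $\|\Delta\ell_j\|\le q^{O(1)}\delta$. Expanding the squares and using (12),
$$\|\Delta S\|^2-\delta^2=(\cosh\theta-1)\Big(\sum_jb_j^2\|\Delta\ell_j\|^2-\|\Delta S_2\|^2\Big)+\nu\delta^2.\tag{16}$$
Choose $C_0$ so large that all the errors $\nu$ are at most $\eta$. Dropping the sum in (16) gives the lower bound in (b).

For the upper bound, let $x'\to x$ in (16). For $0<j<K$, Lemma 12 gives $d\ell_j=\Pi_jv+\sigma\ell_j+\nu\|dx\|$. By (13), (14) and Lemma 13,
$$\sum_jb_j^2\|d\ell_j\|^2\le C\|dS_2\|^2+C\sigma^2\|S_2\|^2+\nu\|dx\|^2\le C\|dS_2\|^2+C\eta\|dx\|^2 .$$
Therefore
$$\|dS_1\|^2+(1-C\theta^2)\|dS_2\|^2+\|dS_3\|^2\le(1+C\eta)\|dx\|^2 .$$
This is a Lipschitz bound in a fixed Euclidean norm. It integrates along any segment, because $S$ is continuous and $Z$ is finite. The upper bound in (b) follows. □
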